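# How Free Is Best-of-Many? Sharp Thresholds for Choosing Among Shapley Value Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

BestSHAP chooses among several estimators of the Shapley value without ground truth or extra queries, using the mean squared error as its criterion. We determine how far this can extend to arbitrary given estimates and to other error metrics. Consider $n$-player games with values in $[-1,1]$, and scale the $\ell_p$ error so that $O(n/\epsilon^2)$ queries achieve error $\epsilon$. The task is to select an estimate whose error is at most $\kappa$ times the best, plus $\epsilon$. We take $n$ large and $\epsilon$ small, with $\epsilon\ge2^{-n/5}$.

For two estimates and every finite $p\ge1$, we find an exact threshold on $\kappa$. Below it, the query complexity is $\Theta(n/(\epsilon^2\log n))$, even with adaptive queries. At the threshold it falls by a polynomial factor in $n$, and for $p\le2$ it falls to $\Theta(1/\epsilon^2)$. The threshold equals $1$ exactly when $p$ is an even integer, and it equals $3$ for the mean absolute error.

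For $1\le p\le2$, we also find the smallest factors attainable with a budget independent of $n$ when selecting among many estimates with arbitrarily high confidence, and when any vector may be returned. For $1<p<2$ the three thresholds are distinct.

## 1 Introduction

A cooperative game on the players $[n]$ is given by a characteristic function $U\colon2^{[n]}\to\mathbb R$. Its Shapley value $\phi\in\mathbb R^n$ (Shapley, 1953) averages each player's marginal contribution over all orders of arrival. In feature and data attribution, $U$ is a black box and $\phi$ has to be estimated. For bounded $U$, Euclidean error $\epsilon$ is achievable with $O(n/\epsilon^2)$ queries (Li et al., 2026).

Different estimators do well on different games. BestSHAP (Anonymous, 2027) runs several control-variate estimators on one sample and uses that sample to compare their mean squared errors. Its selection rule needs a number of samples that does not grow with $n$. The rule relies on the common form of the candidates and on the squared loss. A user may instead hold estimates from unrelated methods, and may care about another metric. This leads to our question:

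*Given arbitrary estimates of the Shapley value, when is finding the most accurate one much cheaper than computing a new one?*

**Our lower bounds.** Unless $p$ is an even integer, choosing the better of two estimates up to additive $\ell_p$ error $\epsilon$ saves only a factor $\Theta(\log n)$ over the budget $n/\epsilon^2$. The same holds for every approximation factor below an explicit threshold. The bounds allow adaptive queries and unlimited memory and computation.

**Our algorithms.** We match these bounds and attain the thresholds, using only BestSHAP's sampling distribution. For $1\le p\le2$, in the parameter range of Section 3, the complexities are as follows.

| Task | Threshold | At or above it | Below it |
|---|---|---|---|
| Return any vector | $\kappa_p^{\rm agg}$ | independent of $n$ | $\Theta(n/(\epsilon^2\log n))$ |
| Select one of two | $\kappa_p^{\rm two}$ | $\Theta(1/\epsilon^2)$ | $\Theta(n/(\epsilon^2\log n))$ |
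| Select one of many | $\kappa_p^{\rm many}$ | independent of $n$ | $\Theta(n/(\epsilon^2\log n))$ |

The last column refers to a suitable constant number of estimates and a suitable constant failure probability. All three thresholds equal $1$ at $p=2$. For $1<p<2$ we prove
$$1<\kappa_p^{\rm agg}<\kappa_p^{\rm two}<\kappa_p^{\rm many}.$$
The last gap arises because pairwise comparisons can form cycles. It vanishes at both $p=1$ and $p=2$.

## 2 Related Works

**Evaluating attributions without ground truth.** BestSHAP and EASE (Liu et al., 2026) optimize an expected squared error within a known family of estimators. Saunshi et al. (2022) and Karchmer et al. (2025) assess linear attributions under product distributions with a number of queries independent of $n$, also in squared error. Uribarri & Matakos (2026) prove query lower bounds for computing exact Shapley values. We know of no earlier lower bound for choosing among Shapley value estimates in $\ell_p$.

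**Hypothesis selection.** The closest results concern choosing among densities in $L_1$ from independent samples. Factor $3$ is achievable regardless of the domain size (Yatracos, 1985; Devroye & Lugosi, 2001). Bousquet et al. (2019) showed that $3$ is optimal for selection and that $2$ is optimal when any density may be returned. Our thresholds at $p=1$ are these two numbers. We add the thresholds for $p>1$, the gap between two and many candidates, and the exact order of the cost below each threshold with adaptive queries. The constant $\kappa_p^{\rm agg}$ is the norm of the centering operator on $L_p$, computed by Franchetti (1990).

**Borrowed techniques.** The distinction between even and other $p$, smooth approximation of $|x|^p$, and priors with matching moments come from norm estimation (Lepski et al., 1999; Cai & Low, 2011; Han et al., 2020). Valiant & Valiant (2011) obtained $n/\log n$ rates for $L_1$ distances between distributions. Chen et al. (2015) combined moment matching with coordinatewise replacement to prove nonadaptive query bounds. We handle adaptivity by extending a decision tree's acceptance probability to complex parameters. Our unbiased estimator is an operator form of the Poisson estimator (Beskos et al., 2006), and Algorithm 1 uses the boosting argument of Trevisan et al. (2009).

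## 3 Background

**Notation.** Throughout, $|U|\le1$ and $s=|S|$. Norms and inner products on $\mathbb R^n$ are averages:
$$\|x\|_p=\Big(\frac1n\sum_i|x_i|^p\Big)^{1/p},\qquad\langle x,y\rangle=\frac1n\sum_ix_iy_i.$$
For a scalar random variable, $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. We write $J(x)=\operatorname{sgn}(x)|x|^{p-1}$ and apply scalar functions to vectors coordinatewise.

**Sampling.** We use the framework of Li et al. (2026). Draw a size $s\in[n-1]$ with probability $q_s=(Ds(n-s))^{-1/2}$, where $D\le\pi^2$ is the normalizing constant. Then draw a uniform subset $S$ of that size, and set
$$(z_S)_i=\frac1{q_s}\Big(\frac{\mathbf 1[i\in S]}s-\frac{\mathbf 1[i\notin S]}{n-s}\Big).$$
The Shapley value is $\phi=\mathbb E[U(S)z_S]+\mathbf c$, where $\mathbf c=\frac{U([n])-U(\emptyset)}n\mathbf 1$ costs two queries.

Each $z_S$ has coordinate sum zero and sum of squares $nD$. By symmetry, $\mathbb E[z_Sz_S^\top]\preceq\frac{nD}{n-1}I\preceq20I$. Put
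$$\theta=\theta(U)=\sqrt n(\phi-\mathbf c),\qquad Y=\sqrt n\,U(S)z_S.$$
Then, for every $v\in\mathbb R^n$,
$$\mathbb EY=\theta,\qquad\mathbb E[YY^\top]\preceq20nI,\qquad\mathbb E\langle v,Y\rangle^2\le20\|v\|_2^2,\qquad\|\theta\|_2^2\le20.\tag{1}$$

**The problem.** We represent an estimate $\widehat\phi$ by $a=\sqrt n(\widehat\phi-\mathbf c)$ and define its error as $\|a-\theta\|_p$. For $p=2$ this is the usual Euclidean distance between $\widehat\phi$ and $\phi$. For $p=1$ it is $\sqrt n$ times the mean absolute error. Averaging $O(n/\epsilon^2)$ copies of $Y$ achieves error $\epsilon$ with probability $2/3$. This follows from (1) for $p\le2$ and from Rosenthal's inequality for $p>2$.

A *selector* receives $a_1,\dots,a_M$, queries $U$ adaptively, and returns one of the candidates. An *aggregator* may return any vector. For every game and every list, the output $a$ must satisfy
$$\|a-\theta\|_p\le\kappa\min_j\|a_j-\theta\|_p+\epsilon\tag{2}$$
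with probability at least $1-\delta$. The query complexity is the least worst-case number of queries that suffices.

**Parameter range.** We fix $p\in[1,\infty)$ and $\kappa\ge1$. All bounds are for $n\ge n_0$ and $2^{-n/5}\le\epsilon\le\epsilon_0$. The constants $n_0,\epsilon_0$ and all implied constants depend only on $p$ and $\kappa$.

## 4 Main Results

### 4.1 The Thresholds

Linear functions of $\theta$ are cheap to estimate, by (1). Suppose two candidates are $\mathbf 1$ and $-\mathbf 1$, up to scale, and the coordinates of $\theta$ are distributed like a mean-zero variable $\xi$. Their average does not distinguish $\xi$ from $-\xi$, although the errors $\|\xi-1\|_p$ and $\|\xi+1\|_p$ can differ. This motivates
$$\kappa_p^{\rm two}=\sup\Big\{\frac{\|\xi+1\|_p}{\|\xi-1\|_p}:\ \mathbb E\xi^j=0\text{ for all odd }j\le p\Big\}.$$
For $p\le2$ we also define
$$\kappa_p^{\rm many}=\sup\Big\{\frac{\|\xi-A\|_p}{\|\xi-B\|_p}:\ \|A\|_p\le\|B\|_p,\ \mathbb E[\xi\mid A,B]=0\Big\},$$
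$$\kappa_p^{\rm agg}=\sup\Big\{\frac{\|\xi\|_p}{\|\xi-1\|_p}:\ \mathbb E\xi=0\Big\}.$$
The suprema range over finitely supported random variables with nonzero denominators.

**Theorem 1 (Best of Two).** *Consider selection with $M=2$ and $\delta=1/3$.*

*(i) If $\kappa<\kappa_p^{\rm two}$, the query complexity is $\Theta\big(n/(\epsilon^2\log n)\big)$.*

*(ii) If $\kappa\ge\kappa_p^{\rm two}$, it is $\Theta(1/\epsilon^2)$ for $p\le2$ and $\Theta(n^{1-2/p}/\epsilon^2)$ for $2<p<3$. For $p\ge3$, it is $\Omega(n^{1-2/p}/\epsilon^2)$ and $O(n^{1-1/k}/\epsilon^2)$, where $k$ is the largest odd integer at most $p$.*

**Theorem 2 (Best of Many).** *Consider selection with $1\le p\le2$.*

*(i) If $\kappa<\kappa_p^{\rm many}$, there is $M=M(p,\kappa)$ such that, with $\delta=1/(2M)$, the query complexity is $\Theta\big(n/(\epsilon^2\log n)\big)$.*

*(ii) If $\kappa\ge\kappa_p^{\rm many}$, then $O\big(\epsilon^{-4}\log\frac M{\epsilon\delta}\big)$ queries suffice for all $M$ and $\delta$.*

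Allowing the output to leave the list lowers the threshold, but for $p<2$ it does not remove it.

**Theorem 3 (Aggregation).** *Consider aggregation with $1\le p\le2$.*

*(i) If $\kappa<\kappa_p^{\rm agg}$, the query complexity for $M=2$ and $\delta=1/3$ is $\Theta\big(n/(\epsilon^2\log n)\big)$.*

*(ii) If $\kappa\ge\kappa_p^{\rm agg}$, then $O\big(\epsilon^{-4}\log\frac M{\epsilon\delta}\big)$ queries suffice for all $M$ and $\delta$.*

**Proposition 1 (Values of the Thresholds).** *All thresholds lie in $[1,3]$, and $\kappa_p^{\rm two}=1$ if and only if $p$ is an even integer. The triple $(\kappa_p^{\rm agg},\kappa_p^{\rm two},\kappa_p^{\rm many})$ equals $(2,3,3)$ at $p=1$ and $(1,1,1)$ at $p=2$. For $1<p<2$,*
$$1<\kappa_p^{\rm agg}<\kappa_p^{\rm two}<\kappa_p^{\rm many}.$$

For example, take two estimates and the mean absolute error. Factor $3$ costs $\Theta(1/\epsilon^2)$ queries, while factor $2.99$ costs the same order as factor $1$.

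The lower bounds use lists that we construct. They limit any extension of BestSHAP to arbitrary estimates. They do not say that BestSHAP misranks its own candidates.

### 4.2 The Algorithms

The upper bounds at the thresholds rest on turning each supremum into a pointwise inequality.

**Lemma 1 (Dual Certificates).** *In each part, let $\kappa$ be at least the indicated threshold. The inequalities hold for all real $x,a,b$.*

*(a) For $\kappa_p^{\rm two}$, there is an odd polynomial $P$ of degree at most $p$ with*
$$|x+1|^p-\kappa^p|x-1|^p\le P(x).$$

*(b) For $\kappa_p^{\rm many}$, there are $\lambda\ge0$ and a function $\gamma$, with $|\gamma(a,b)|\le C(|a|+|b|)^{p-1}$, such that*
$$|x-a|^p-\kappa^p|x-b|^p\le\lambda(|a|^p-|b|^p)+\gamma(a,b)x.$$

*(c) For $\kappa_p^{\rm agg}$, there is $\gamma_0\in\mathbb R$ with $|x|^p-\kappa^p|x-b|^p\le\gamma_0J(b)x$.*

For two candidates, we sum (a) over the players and estimate the sign of the right side. For many candidates, we first find a reference point at which the linear terms in (b) and (c) are negligible.

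**Algorithm 1 (Calibrate and Choose).** The input is $a_1,\dots,a_M$ and a tolerance $r$.

1. Set $y=0$.
2. Repeat at most $20/r^2+1$ times:
   - Set $b_j=a_j-y$. Collect the nonzero vectors among $J(b_l)$ and $\gamma(b_j,b_l)$, for $j,l\in[M]$, and rescale each to $\|v\|_2=1$. An aggregator needs only the vectors $J(b_l)$.
   - From fresh samples, estimate every $\langle v,\theta-y\rangle$ to within $r$ by a median of means.
   - If some estimate exceeds $2r$ in absolute value, replace $y$ by $y\pm rv$, using the sign of that estimate. Otherwise leave the loop.
3. An aggregator returns $y$. A selector returns the candidate nearest to $y$ in $\|\cdot\|_p$.

Below the thresholds, it is optimal to estimate a smoothed version of each candidate's error.

**Proposition 2 (Selection with Factor One).** *For every finite $p\ge1$, there is a selector with $\kappa=1$ that uses $O\big(n/(\epsilon^2\log n)\big)$ queries and fails with probability $O(Mn^{-c})$, where $c=c(p)>0$.*

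## 5 Conclusion

In Euclidean error, selection with a budget independent of $n$ extends from BestSHAP's candidates to arbitrary estimates. For every $1\le p<2$, such a budget forces a multiplicative loss, which we have determined exactly. Any smaller loss costs within a logarithmic factor of computing a new estimate. Two questions remain open here: the exponent of $n$ in Theorem 1(ii) for $p\ge3$, and the optimal dependence on $\epsilon$ in Theorems 2(ii) and 3(ii).

## A Missing Proofs

Fix an even real Schwartz function $K$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Its integral is $1$ and its higher moments are zero. Write $K_\omega(x)=\omega K(\omega x)$. The constants $c,C$ may change from line to line.

If an output has error $d>\kappa d_*+\epsilon$, where $d_*$ is the best candidate's error, then
$$d^p-\kappa^pd_*^p\ge d^p-(d-\epsilon)^p\ge\epsilon d^{p-1}.\tag{3}$$

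### A.1 The Thresholds

**Proof of Lemma 1.** We use the following form of duality. Let $F$ be real-valued and $\Phi$ be $\mathbb R^m$-valued on a common set, with $0$ interior to the convex hull of the range of $\Phi$. Suppose $\mathbb EF\le0$ for every finitely supported law with $\mathbb E\Phi=0$. Then $F\le\beta^\top\Phi$ for some $\beta$. Indeed, the concave function $u\mapsto\sup\{\mathbb EF:\mathbb E\Phi=u\}$ is finite and nonpositive at the interior point $0$, and we take a supergradient there.

For (a), use $\Phi(x)=(x,x^3,\dots,x^k)$, with $k$ the largest odd integer at most $p$. Its range is symmetric and spans the space. For (c), use $\Phi(x)=x$ when $b=1$, and rescale. The case $b=0$ holds because $\kappa\ge1$.

For (b), first take the set of triples consisting of $a$, $b$ and a finitely supported mean-zero law of $\xi$. With $\Phi=|a|^p-|b|^p$, duality gives $\lambda$ such that
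$$\mathbb E|\xi-a|^p-\kappa^p\mathbb E|\xi-b|^p\le\lambda(|a|^p-|b|^p).$$
Taking $a=1$ and $b=\xi=0$ shows $\lambda\ge1$. For each fixed $(a,b)$, duality with $\Phi(x)=x$ now gives $\gamma(a,b)$. Substituting $x=\pm(|a|+|b|)$ bounds its size, and we may take $\gamma(0,0)=0$. ∎

**Proof of Proposition 1.** In the definition of $\kappa_p^{\rm many}$, Jensen's inequality gives $\|B\|_p\le\|\xi-B\|_p$. Hence $\|\xi-A\|_p\le3\|\xi-B\|_p$. This covers $\kappa_p^{\rm two}$ for every $p$ by taking $(A,B)=(-1,1)$, a choice that also shows $\kappa_p^{\rm two}\le\kappa_p^{\rm many}$. The triangle inequality gives $\kappa_p^{\rm agg}\le(1+\kappa_p^{\rm two})/2$. Large symmetric $\xi$ show that all three are at least $1$.

At $p=2$, orthogonality makes all three equal to $1$. At $p=1$, take $\xi=1$ with probability $1-t$ and $\xi=1-1/t$ otherwise. For $t\le\frac12$ we have $\|\xi-1\|_1=1$, $\|\xi\|_1=2-2t$ and $\|\xi+1\|_1=3-4t$. Now let $t\to0$.

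For even $p$, the function $|x+1|^p-|x-1|^p$ is an odd polynomial of degree $p-1$, so $\kappa_p^{\rm two}=1$. Conversely, suppose $\kappa_p^{\rm two}=1$. With $\kappa=1$, both sides of Lemma 1(a) are odd, so they are equal. Smoothness at $x=1$ then forces $p$ to be even.

Now let $1<p<2$. The mean-zero variable $\xi$ supported on $\{1,-2\}$ has $\mathbb EJ(\xi)>0$. Thus $\|\xi-t\|_p<\|\xi\|_p$ for small $t>0$, and rescaling gives $\kappa_p^{\rm agg}>1$. Also $\kappa_p^{\rm agg}\le(1+\kappa_p^{\rm two})/2<\kappa_p^{\rm two}$.

For the last inequality, put $\kappa=\kappa_p^{\rm two}$ and $F(x)=|x+1|^p-\kappa^p|x-1|^p$. Lemma 1 gives $F(x)\le\beta x$ for some $\beta$. Note that $F(0)<0$ and that $F(x)/|x|^p\to1-\kappa^p<0$ as $|x|\to\infty$.

Equality $F(x)=\beta x$ must hold at a positive point and at a negative point. Otherwise a small change of $\beta$ would make the inequality strict everywhere. It would then persist for a slightly smaller $\kappa$, contradicting the definition of $\kappa_p^{\rm two}$.

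Let $\xi$ be the mean-zero variable on two such points. Then $\mathbb EF(\xi)=0$, and tangency gives
$$J(\xi+1)-\kappa^pJ(\xi-1)=\beta/p.$$
Put $u=\mathbb EJ(\xi+1)$ and $u'=-\kappa^p\mathbb EJ(\xi-1)$. Taking expectations gives $u+u'=\beta/p$. Multiplying by $\xi$ first gives $\mathbb EF(\xi)-u+u'=0$. Therefore $u=\beta/(2p)$.

At the positive point $x$,
$$\beta x\le(x+1)^p-|x-1|^p<2px,$$
because $J(t+1)-J(t-1)<2$ for $t>0$. Hence $u<1$.

The function $t\mapsto\mathbb E|\xi+t|^p+1-t^p$ therefore has negative derivative at $t=1$. For some $t\in(0,1)$, it exceeds $\mathbb E|\xi+1|^p$. In the definition of $\kappa_p^{\rm many}$, let the triple $(A,B,\xi)$ be an equal mixture of $(-t,1,\xi)$ and $((1-t^p)^{1/p},0,0)$. Then $\|A\|_p=\|B\|_p$, and
$$(\kappa_p^{\rm many})^p\ge\frac{\mathbb E|\xi+t|^p+1-t^p}{\mathbb E|\xi-1|^p}>\kappa^p.\qquad∎$$

### A.2 Upper Bounds

**Proof of Theorems 2(ii) and 3(ii).** Run Algorithm 1 with $r=c\epsilon$. By (1), $O(r^{-2}\log\frac M{r\delta})$ samples per round make all estimates in all rounds accurate with probability $1-\delta$. Assume this event.

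Each update reduces $\|\theta-y\|_2^2$ by at least $r^2$. By (1), the loop therefore ends with a round that makes no update. At that point $x=\theta-y$ satisfies $|\langle v,x\rangle|\le3r\|v\|_2$ for every test vector $v$.

Since $2p-2\le p$, a bound $|v_i|\le w_i^{p-1}$ for all $i$ implies $\|v\|_2\le\|w\|_p^{p-1}$. Let $a_l$ be the best candidate, with error $d_*=\|b_l-x\|_p$. Hölder's inequality gives
$$\|b_l\|_p^p=\langle J(b_l),b_l-x\rangle+\langle J(b_l),x\rangle\le\|b_l\|_p^{p-1}(d_*+3r).$$
The selected candidate $a_j$ thus satisfies $\|b_j\|_p\le\|b_l\|_p\le d_*+3r$.

Average Lemma 1(b) over the players, or Lemma 1(c) for an aggregator. The term containing $\lambda$ is nonpositive, so the output error $d$ obeys
$$d^p-\kappa^pd_*^p\le Cr(d_*+3r)^{p-1}.$$
For small $c$, a violation of (2) would contradict (3). ∎

The remaining algorithms estimate nonlinear functions of $\theta$.

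**Lemma 2 (Unbiased Estimation).** *Let $g_1,\dots,g_n$ be real entire functions whose derivatives at $0$ grow at most exponentially in their order. Put $\sigma^2=20n/T$. From $N\sim\mathrm{Poisson}(T)$ samples, one can estimate $\frac1n\sum_ig_i(\theta_i)$ without bias and with variance at most*
$$\frac1{n^2}\sum_{j\ge1}\frac{\sigma^{2j}}{j!}\sum_ig_i^{(j)}(\theta_i)^2.$$

*Proof.* Write $\partial$ for differentiation, and let
$$\widehat g_i=\Big[\prod_{t=1}^N\Big(1+\frac{Y_{t,i}}T\partial\Big)g_i\Big](0).$$
Put $\Sigma=\mathbb E[YY^\top]$. The Poisson generating function gives, for commuting variables $\partial,\partial'$,
$$\mathbb E\prod_{t=1}^N\Big(1+\frac{Y_{t,i}}T\partial\Big)\Big(1+\frac{Y_{t,l}}T\partial'\Big)=\exp\Big(\theta_i\partial+\theta_l\partial'+\frac{\Sigma_{il}}T\partial\partial'\Big).$$
Apply this to $g_i(x)$ and to $g_i(x)g_l(x')$ at the origin. The series converge absolutely because $Y$ is bounded. Since $e^{\theta_i\partial}$ is translation by $\theta_i$, we obtain $\mathbb E\widehat g_i=g_i(\theta_i)$ and
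$$\operatorname{Cov}(\widehat g_i,\widehat g_l)=\sum_{j\ge1}\frac{\Sigma_{il}^j}{j!\,T^j}g_i^{(j)}(\theta_i)g_l^{(j)}(\theta_l).$$
The matrix with entries $\Sigma_{il}^j$ is a principal submatrix of $\Sigma^{\otimes j}$, so its operator norm is at most $(20n)^j$. The average of the $\widehat g_i$ is the required estimator. ∎

To obtain a fixed budget, we abort if $N>2T$. This has probability at most $1/T$. We also use, for $w\in\mathbb R_{\ge0}^n$ and $1\le j\le p$,
$$\frac1{n^2}\sum_iw_i^{2p-2j}\le n^{-\min(1,2j/p)}\|w\|_p^{2p-2j}.\tag{4}$$
If $2p-2j\le p$, this is Jensen's inequality. Otherwise it follows from $\sum_iw_i^u\le(\sum_iw_i^p)^{u/p}$ for $u\ge p$.

**Proof of the upper bounds in Theorem 1(ii).** Put $h=(a_2-a_1)/2$ and $x=\theta-(a_1+a_2)/2$. The two errors are $d_1=\|x+h\|_p$ and $d_2=\|x-h\|_p$. With $P$ from Lemma 1(a), define
$$\Psi=\frac1n\sum_{i:h_i\ne0}|h_i|^pP(x_i/h_i).$$
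Since $P$ is odd, $d_1^p-\kappa^pd_2^p\le\Psi$ and $d_2^p-\kappa^pd_1^p\le-\Psi$.

Let $k$ be the largest odd integer at most $p$. Estimate $\Psi$ by Lemma 2 with $\sigma^2=c\epsilon^2n^{\min(1/k,2/p)}$. Return $a_2$ if the estimate is positive, and $a_1$ otherwise. The budget is $O(n^{1-\min(1/k,2/p)}/\epsilon^2)$, which is the stated bound in each range of $p$.

By symmetry, suppose $a_1$ violates (2). Then $d_1>\epsilon$, and $\Psi\ge\epsilon d_1^{p-1}$ by (3). Put $w=|x|+|h|$, so that $\|w\|_p\le2d_1$. The $j$th derivative of the $i$th summand is at most $Cw_i^{p-j}$ in absolute value for $j\le k$, and it vanishes for $j>k$. By (4), the variance is at most
$$C\sum_{j=1}^kc^j\epsilon^{2j}d_1^{2p-2j}\le Cc\,\epsilon^2d_1^{2p-2}.$$
For small $c$, Chebyshev's inequality completes the proof. ∎

**Proof of Proposition 2.** Let $f(x)=|x|^p$ and $g=f*K$. The Taylor polynomial of $f$ of degree $\lceil p\rceil-1$, at any point, has remainder at most $C|t|^p$ at displacement $t$. The moments of $K$ therefore give $|g-f|\le C$.

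For $j\le p$, we have $g^{(j)}=f^{(j)}*K$, so $|g^{(j)}(x)|\le C(1+|x|)^{p-j}$. For $j=\lfloor p\rfloor+1$, the kernel $K^{(j)}$ annihilates the Taylor polynomial, so $|g^{(j)}|\le C$. Bernstein's inequality states that differentiation does not increase the supremum norm of a bounded function with spectrum in $[-1,1]$. The same bound therefore holds for all higher derivatives, and $g$ is entire.

Let $r=c\epsilon$. For a candidate $a$ with error $d$, apply Lemma 2 with
$$g_i(t)=r^pg\big((t-a_i)/r\big),\qquad\sigma^2=\tfrac12r^2\ln n.$$
Thus $T=40n/(r^2\ln n)$. As an estimate of $d^p$, the result has bias at most $Cr^p$. By (4), its variance is at most
$$C(\ln n)^pn^{-\min(1,2/p)}r^2(r+d)^{2p-2}+Cn^{-1}r^{2p}e^{\sigma^2/r^2}.$$
The last term equals $Cn^{-1/2}r^{2p}$. Hence the estimate is within $Cr(r+d)^{p-1}$ of $d^p$, except with polynomially small probability in $n$.

Use the same sample for all candidates and select the smallest estimate. If all estimates are accurate, its error $d$ satisfies $d^p-d_*^p\le2Cr(r+d)^{p-1}$. For small $c$, (3) gives $d\le d_*+\epsilon$. ∎

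This also proves the upper bounds in part (i) of all three theorems.

### A.3 Hard Games

The first step hides all differences between laws beyond their moments of order at most $p$, while barely changing any $\ell_p$ error.

**Lemma 3 (Matching Low Frequencies).** *Let $\mu_1,\dots,\mu_m$ be compactly supported mean-zero laws with equal moments of every integer order at most $p$. For every $\eta>0$, there are $\omega>0$ and mean-zero laws $\nu_1,\dots,\nu_m$, with all moments finite, whose characteristic functions agree on $[-\omega,\omega]$ and which satisfy*
$$\int(1+|x|^p)\,d|\nu_l-\mu_l|\le\eta\quad\text{for all }l.$$

*Proof.* Put $h_l=(\mu_l-\mu_1)*K_{2\omega}$ and $j=\lfloor p\rfloor+1$. The moments of $\mu_l-\mu_1$ below order $j$ vanish. For $\omega\le1$, Taylor's theorem gives
$$|h_l(x)|\le C\omega^{j+1}(1+\omega|x|)^{-p-2}.$$
Consequently $\int(1+|x|^p)|h_l|=O(\omega^{j-p})$, which tends to zero with $\omega$. Each $h_l$ is a Schwartz function with zero integral and zero first moment. Set
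$$H(x)=\sum_l\big(|h_l(x)|+|h_l(-x)|\big),\qquad\nu_l=\frac{\mu_l+(H-h_l)\,dx}{1+\int H}.$$
These are mean-zero probability laws with all moments finite. On $[-\omega,\omega]$, the Fourier transform of $\mu_l-h_l\,dx$ equals that of $\mu_1$. Take $\omega$ small. ∎

Call $S$ *central* if $n/3\le s\le2n/3$. Let $b$ be the number of central sizes divided by $2n$, so that $b\to1/6$.

Given a game $V$ that vanishes on noncentral sets, its *rounding* $U$ has independent $\pm1$ values with means $V(S)$ on central sets, and is zero elsewhere. For large $n$, each central set has sampling probability at most $2^{-n/2}$. Independence gives $\mathbb E\sum_i(\theta_i(U)-\theta_i(V))^2\le n^2D2^{-n/2}$. Therefore
$$\mathbb E\|\theta(U)-\theta(V)\|_p\le\pi n2^{-n/4}=o(\epsilon).\tag{5}$$

Fix laws $\nu_l$ as in Lemma 3 and assign one to each player. Draw $X_1,\dots,X_n$ independently from the assigned laws. For $\epsilon\le\rho\le1$, put $\alpha=\rho/(b\sqrt n)$ and $X(S)=\sum_{i\in S}X_i$. The *hard game* is the rounding of
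$$V(S)=\tfrac12\sin\big(\alpha X(S)\big)\,\mathbf 1[S\text{ is central}].$$
Constants in the next two lemmas depend on the laws $\nu_l$, but not on the assignment.

**Lemma 4 (Value of the Hard Game).** *We have $\mathbb E\|\theta(U)-\rho X\|_p\le\rho\,(C\rho+o(1))$.*

*Proof.* Fix $i$. Draw a uniform central size $s$, a uniform $(s-1)$-subset $R$ of $[n]\setminus\{i\}$, and a uniform player $l\notin R\cup\{i\}$. The formula for $z_S$ gives
$$\theta_i(V)=b\sqrt n\;\mathbb E_{s,R,l}\big[\sin\alpha X(R\cup\{i\})-\sin\alpha X(R\cup\{l\})\big].$$
Since $|\sin u-\sin v-(u-v)|\le|u-v|(|u|+|v|)$,
$$\Big|\frac{\theta_i(V)}\rho-X_i\Big|\le\frac{|X([n]\setminus\{i\})|}{n-1}+\alpha\,\mathbb E_{s,R,l}\Big[|X_i-X_l|\big(|X(R\cup\{i\})|+|X(R\cup\{l\})|\big)\Big].$$
The $X_i$ are independent and centered. The Marcinkiewicz–Zygmund inequality thus gives $\|X(S)\|_{2p}\le C\sqrt n$ for every fixed $S$. By Minkowski and Cauchy–Schwarz, the right side above has $L_p$ norm $O(n^{-1/2}+\rho)$. Average the $p$th powers over $i$ and apply (5). ∎

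**Lemma 5 (Adaptive Indistinguishability).** *There is $c>0$ such that, for large $n$, the following holds for every algorithm making at most $T=\lfloor cn/(\rho^2\ln n)\rfloor$ adaptive queries. Its transcripts under any two assignments have total variation distance at most $2/n$.*

*Proof.* Fix the internal randomness. We may assume that all queries are central and distinct. By changing one player's law at a time, it suffices to prove the bound $2/n^2$ for assignments that differ only at player $i$.

Condition on all other coordinates of $X$ and fix an event of transcripts. Let $F(x)$ be its probability when $\alpha X_i=x$. Then $F$ is a sum, over leaves of the decision tree, of products of factors $(1\pm m(x))/2$. Each $m$ is either a constant in $[-\frac12,\frac12]$ or a function $\frac12\sin(x+t)$ with $t$ real. In particular, $F$ is a trigonometric polynomial.

Let $x$ be complex with imaginary part $v\in[-1,1]$. Then $|\operatorname{Re}m|\le0.78$ and $|\operatorname{Im}m|\le0.6|v|$. At every node of the tree,
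$$\frac{|1+m|+|1-m|}2\le1+\frac{(\operatorname{Im}m)^2}{2(1-(\operatorname{Re}m)^2)}\le1+\frac{v^2}2.$$
Induction on the depth gives $|F(x)|\le e^{Tv^2/2}$. Let $j=\lceil\ln n\rceil$, which is at most $T$ for large $n$. Cauchy's estimate on circles of radius $\sqrt{j/T}$ yields
$$\sup_{\mathbb R}|F^{(j)}|\le(ejT)^{j/2}.$$

Put $f(x)=F(\alpha x)$ and $L(x)=\mathbf 1[x\ge0]-\int_{-\infty}^xK_\omega$. Then $\int|L|=C/\omega$ and $L*f'=f-K_\omega*f$. Iterating shows that $f-L^{*j}*f^{(j)}$ is a trigonometric polynomial with all frequencies in $[-\omega,\omega]$. It therefore has the same expectation under both laws of $X_i$. The two expectations of $f$ differ by at most
$$2\sup_{\mathbb R}|L^{*j}*f^{(j)}|\le2\Big(\frac{C\alpha\sqrt{ejT}}\omega\Big)^j.$$
Since $\alpha^2jT=O(c)$, this is at most $2e^{-2j}\le2/n^2$ for small $c$. ∎

### A.4 Lower Bounds

A *$\kappa$-cycle of length $M$* consists of a finitely supported variable $Z$, functions $A_h$ of $Z$, and bounded variables $\xi_h$, indexed by $h\in\mathbb Z/M\mathbb Z$, with two properties:

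- All conditional laws of the $\xi_h$ given $Z$ have mean zero and the same moments of every integer order at most $p$.
- For every $h$, we have $\|\xi_h-A_{h+1}\|_p>\kappa\|\xi_h-A_h\|_p$.

**Lemma 6 (Cycles Are Hard).** *Fix a $\kappa$-cycle of length $M$ and a constant $\delta<1/M$. Then selection among $M$ candidates needs $\Omega\big(n/(\epsilon^2\log n)\big)$ queries.*

*Proof.* Let $\Delta\in(0,1]$ be a lower bound on the gaps in the second property, and set $\rho=2\epsilon/\Delta$. Give each player $i$ a value $Z_i$, with frequencies converging to the law of $Z$. Define the candidates by $(a_h)_i=\rho A_h(Z_i)$.

Apply Lemma 3 to all the conditional laws, with a small constant $\eta$. Under hypothesis $h$, assign to player $i$ the modified law of $\xi_h$ given $Z=Z_i$, and draw the hard game.

By the law of large numbers, $\|X-a_l/\rho\|_p^p$ converges in probability to a number within $O(\eta)$ of $\mathbb E|\xi_h-A_l|^p$, for each $l$. Choose first $\eta$ small, then $\epsilon_0$ small and $n_0$ large. By Lemma 4 and Markov's inequality, with probability at least $1-\eta$,
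$$\|a_{h+1}-\theta\|_p-\kappa\|a_h-\theta\|_p>\rho\Delta/2=\epsilon.$$
On this event, selecting index $h+1$ violates (2).

Consider a selector within the budget of Lemma 5. Under hypothesis $0$, it returns some index $h+1$ with probability at least $1/M$. Under hypothesis $h$, it returns that index with probability at least $1/M-2/n$. It therefore fails with probability at least $1/M-2/n-\eta>\delta$. Some fixed game has at least this failure probability. ∎

**Proof of the lower bound in Theorem 1(i).** Choose $\xi$ with ratio greater than $\kappa$ in the definition of $\kappa_p^{\rm two}$. Take $Z$ constant, $(\xi_0,\xi_1)=(\xi,-\xi)$ and $(A_0,A_1)=(1,-1)$. This is a $\kappa$-cycle of length $2$, and Lemma 6 applies. ∎

**Proof of the lower bound in Theorem 2(i).** Here $p<2$, because $\kappa_2^{\rm many}=1$. The moment condition for a cycle therefore requires only mean zero. Choose an admissible triple $(A,B,\xi)$ with
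$$\Delta=\mathbb E\big[|\xi-A|^p-\kappa^p|\xi-B|^p\big]>0.$$

*Step 1: equalize the laws of $A$ and $B$.* Multiply the triple by an independent scale $t$, weighted by $|t|^{-p-1}dt$ on $1\le|t|\le R$. This gives a finite measure $\Lambda$ on triples $(a,b,x)$, with
$$\int\big(|x-a|^p-\kappa^p|x-b|^p\big)\,d\Lambda=2\Delta\ln R.\tag{6}$$
Away from zero, its first marginal $\Lambda_A$ has density
$$|u|^{-p-1}\,\mathbb E\big[|A|^p\,\mathbf 1[\,|A|\le|u|\le R|A|\,]\big],$$
and the analogous formula holds for its second marginal $\Lambda_B$.

Let the nonzero values of $|A|$ and $|B|$ lie in $[1/C,C]$. Since $\|A\|_p\le\|B\|_p$, we have $\Lambda_A\le\Lambda_B$ on $C\le|u|\le R/C$. Write $\Lambda_A-\Lambda_B=\tau_+-\tau_-$ for the Jordan decomposition. Apart from zero, $\tau_+$ is supported where $|u|\in[1/C,C]\cup[R/C,RC]$. Hence $\int|u|^pd\tau_+=O(1)$, uniformly in $R$.

The measures $\tau_+$ and $\tau_-$ have equal mass. Add to $\Lambda$ a measure with first marginal $\tau_-$, second marginal $\tau_+$, and $x=0$. The first two marginals are now equal, and (6) has decreased by at most $O(1)$. It remains positive for large $R$.

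Normalize to a probability law, and round $a$ and $b$ by the same map to a sufficiently fine finite grid. We obtain a bounded triple, again called $(A,B,\xi)$, in which $A$ and $B$ have the same finitely supported law. It still satisfies $\|\xi-A\|_p>\kappa\|\xi-B\|_p$. By the tower property, it also satisfies $\mathbb E[\xi\mid A,B]=0$.

*Step 2: close the cycle.* View the law of $(B,A)$ as weights on directed edges $B\to A$. Equal marginals make this a circulation, so it is a mixture of uniform laws on directed cycles. Let $M$ be a common multiple of their lengths.

Let $Z$ consist of a cycle drawn from this mixture and a uniform vertex on it. Let $A_h$ be the vertex $h$ steps ahead. Then $(A_h,A_{h+1})$ has the law of $(B,A)$ for every $h\in\mathbb Z/M\mathbb Z$. Given $Z$, draw $\xi_h$ from the conditional law of $\xi$ at $(B,A)=(A_h,A_{h+1})$. This is a $\kappa$-cycle, and Lemma 6 applies. ∎

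**Proof of the lower bound in Theorem 3(i).** Again $p<2$. Choose a finitely supported mean-zero $\xi$ and $\Delta\in(0,1]$ with $\|\xi\|_p-\kappa\|\xi-1\|_p\ge\Delta$. Put $\rho=2\epsilon/\Delta$ and use the candidates $\pm\rho\mathbf 1$.

Apply Lemma 3 to the laws of $\pm\xi$, with a small $\eta$. Under hypothesis $h\in\{\pm1\}$, assign the modified law of $h\xi$ to every player. Consider an aggregator within the budget of Lemma 5, and write its output as $\rho y$.

Let $\ell(t)=\min(|t|^p,Q)$, where $Q=2\max|\xi|^p$. Convexity of $|t|^p$ gives $\ell(\xi-u)+\ell(-\xi-u)\ge2|\xi|^p$ for every real $u$. So each vector $y$ has a sign $h(y)$ with
$$\frac1n\sum_i\mathbb E_\xi\,\ell\big(h(y)\xi-y_i\big)\ge\mathbb E|\xi|^p.$$
By Lemma 5, under one of the hypotheses $h$ we have $h(y)=h$ with probability at least $\frac12-\frac2n$. Fix this hypothesis.

For any *fixed* $y$ with $h(y)=h$, Hoeffding's inequality for $\frac1n\sum_i\ell(X_i-y_i)$ shows that
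$$\|X-y\|_p^p<\mathbb E|\xi|^p-2Q\eta\tag{7}$$
has probability at most $e^{-2\eta^2n}$.

The actual output depends on $X$ through the transcript $\Pi$, in which we include the internal randomness. Replacing $X_i$ by an independent copy $X_i'$ changes each answer's mean by at most $\alpha|X_i-X_i'|/2$. These means lie in $[-\frac12,\frac12]$. Convexity and the chain rule for relative entropy give $I(X_i;\Pi\mid X_{-i})=O(T\alpha^2)$. Since the coordinates are independent,
$$I(X;\Pi)\le\sum_iI(X_i;\Pi\mid X_{-i})=O(n/\log n).$$
By data processing, an event of probability at most $e^{-2\eta^2n}$ under the product of the marginals of $X$ and $\Pi$ has joint probability at most
$$\frac{I(X;\Pi)+\ln2}{2\eta^2n}=o(1).$$
Apply this to the event that $h(y)=h$ and (7) holds. It follows that (7) fails with probability at least $\frac12-o(1)$.

Meanwhile, $\|X-h\mathbf 1\|_p^p\le\mathbb E|\xi-1|^p+O(\eta)$ with probability $1-o(1)$. Take $\eta$ small, then $\epsilon_0$ small and $n_0$ large. By Lemma 4, with probability greater than $1/3$, the output error exceeds $\kappa$ times the error of $h\rho\mathbf 1$ by more than $\rho\Delta/2=\epsilon$. ∎

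**Proof of the lower bounds in Theorem 1(ii).** Let $W$ contain one player if $p\ge2$, and $\lfloor n/2\rfloor$ players otherwise. On central sets put $V(S)=\operatorname{sgn}\sum_{i\in W}(z_S)_i$, and put $V=0$ elsewhere. We have
$$\sum_{i\in W}(z_S)_i=\frac n{q_ss(n-s)}\Big(|S\cap W|-\frac{s|W|}n\Big).$$
For central sizes, the prefactor is $\Theta(1)$ and the hypergeometric variable has mean absolute deviation $\Omega(\sqrt{|W|})$. Central sizes have constant total probability. Thus $\sum_{i\in W}\theta_i(V)\ge c\sqrt{n|W|}$, which gives
$$\|\theta(V)\|_p\ge cn^{\max(0,\,1/2-1/p)}.$$

Put $\tau=\epsilon/\|\theta(V)\|_p$, which is at most $\frac12$ for small $\epsilon_0$. The candidates $\pm\tau\theta(V)$ are at distance $2\epsilon$. Let $U$ be the rounding of $\tau V$ or of $-\tau V$. By (5), a successful selector identifies the sign with probability at least $\frac23-o(1)$. Each query contributes $O(\tau^2)$ to the relative entropy between the two transcripts. Pinsker's inequality therefore requires
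$$\Omega(\tau^{-2})=\Omega\big(n^{\max(0,\,1-2/p)}/\epsilon^2\big)$$
queries. ∎
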